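# A Short Proof of Convergence for Asynchronous Distributed Optimization with Redundancy

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits distributed gradient descent with a server that uses only the first $n-r$ of its $n$ agents' gradients in each iteration. Liu, Gupta and Vaidya proved that, for $\mu$-smooth costs with $\gamma$-strongly convex averages and $(r,\epsilon)$-redundancy, the asymptotic error is at most $2r\mu\epsilon/(\alpha\gamma)$, provided that $\alpha=1-r\mu/(n\gamma)>0$. We give a self-contained proof that consists of expanding one square and iterating one scalar inequality. The proof yields the smaller bound $\mu\epsilon/\gamma$. It does not need the condition $\alpha>0$, a bounded constraint set, or square-summable step-sizes. The same inequality also gives a convergence rate and handles stale gradients.

## 1 Introduction

Large optimization tasks are often divided among many agents and coordinated by a server. Formally, each agent $i\in[n]=\{1,\dots,n\}$ holds a differentiable cost $Q_i:\mathbb R^d\to\mathbb R$, and the server seeks

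$$x^*\in\arg\min_{x\in\mathbb R^d}\sum_{i=1}^n Q_i(x).$$

In distributed learning, for example, $Q_i(x)$ is the loss of the model $x$ on the data of agent $i$.

A *synchronous* algorithm collects all $n$ gradients before every update, so it runs at the pace of its slowest agents, the *stragglers*. An *asynchronous* algorithm may proceed without them. The resulting error depends on how much the solution changes when a few costs are left out.

**Redundancy in cost functions:** Liu, Gupta and Vaidya [1] measure this change as follows.

**Definition 1 ($(r,\epsilon)$-redundancy [1]).** Let $0\le r<n$ and $\epsilon\ge0$. The costs have $(r,\epsilon)$-redundancy if, for every $S\subseteq[n]$ with $|S|\ge n-r$, the sets $\arg\min\sum_{i\in S}Q_i$ and $\arg\min\sum_{i\in[n]}Q_i$ are within Hausdorff distance $\epsilon$.

Their main theorem [1, Theorem 1] bounds the asymptotic error of the following algorithm. Here $[\cdot]_{\mathcal W}$ denotes Euclidean projection onto a closed convex set $\mathcal W$.

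> **Algorithm 1 (from [1]).** Start from any $x^0\in\mathbb R^d$, with step-sizes $\eta_t\ge0$. For $t=0,1,2,\dots$:
>
> **Step 1:** The server sends $x^t$ to the agents and asks for their gradients at that point.
>
> **Step 2:** Once a set $S^t$ of $n-r$ agents has answered, the server computes
> $$x^{t+1}=\Big[x^t-\eta_t\sum_{j\in S^t}\nabla Q_j(x^t)\Big]_{\mathcal W}.\tag{1}$$

The sets $S^t$ are arbitrary, and may be chosen by an adversary.

**Our contributions:** We give a simpler proof of that theorem, with weaker hypotheses and a stronger conclusion. The original proof treats the sum in (1) as the full gradient with $r$ terms missing, and estimates those terms one by one. We treat it as the exact gradient of the responding agents' cost. A short gradient step for that cost is a contraction, and by redundancy it moves $x^*$ very little. The stragglers' gradients never enter the argument.

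Section 3 states the results. Appendix A contains the entire proof of the main theorem, and Appendices B and C derive two extensions.

## 2 Related work

*Redundancy* of cost functions was introduced for Byzantine fault-tolerance [2, 3] and applied to stragglers in [1]. *Coding* methods instead create redundancy by replicating or encoding the data [4, 5].

The *earlier proof* in [1] has three parts.

1. It bounds the gradient of each individual agent by comparing two subsets that differ in that agent. Compactness of $\mathcal W$ then gives a uniform bound on the update direction.
2. It adds and subtracts the $r$ missing gradients to bound an inner product from below. This produces the factor $r$ and the condition $\alpha>0$.
3. It applies a general convergence lemma. The proof of that lemma uses a truncated quartic potential, a convergence criterion for non-negative sequences, and an argument by contradiction.

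The authors' later treatment [6, Section 3.2.1] uses the same general lemma and obtains the same bound under the same condition. We know of no other route to the theorem in the literature. Our proof needs none of the three parts. It retains only the one-line estimate (6) below, with which the first part begins.

*Contraction arguments* are classical, and we claim no novelty for the individual ingredients. The estimate (7) goes back to Zarantonello [7]. Gradient methods with deterministic errors are analyzed by Polyak [8, Chapter 4], and Schmidt et al. [9, Proposition 3] bound the distance to the minimum by a geometrically weighted sum of such errors. Measuring the gradient perturbation only at the optimum is familiar from stochastic gradient descent [10].

Closer to our setting, Hendrickx and Rabbat [11] prove stability of decentralized gradient descent when the costs change but their minimizers stay in a ball. Larsson and Michelusi [12] analyze decentralized gradient descent through contractions, and subtract the limiting radius from the error as we do. Dherin et al. [13] study compositions of contractions, including mini-batch gradient steps, that move a reference point by a bounded amount. Our contribution is to observe that these standard ideas, applied to the responding agents' cost, prove the theorem of [1] in a few lines.

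## 3 Exploiting Contraction for Asynchronous Distributed Optimization

For nonempty $S\subseteq[n]$, write $Q_S=\frac1{|S|}\sum_{j\in S}Q_j$. We use the two assumptions of [1], with constants $\mu,\gamma>0$.

**Assumption 1 (smoothness).** For all $i\in[n]$ and $x,y\in\mathbb R^d$,

$$\|\nabla Q_i(x)-\nabla Q_i(y)\|\le\mu\|x-y\|.$$

**Assumption 2 (strong convexity).** For all $S\subseteq[n]$ with $|S|\ge n-r$ and all $x,y\in\mathbb R^d$,

$$\langle\nabla Q_S(x)-\nabla Q_S(y),\,x-y\rangle\ge\gamma\|x-y\|^2.$$

Each such $Q_S$ has a unique minimum point $x_S$, and $x^*=x_{[n]}$. Thus $(r,\epsilon)$-redundancy says that $\|x_S-x^*\|\le\epsilon$ whenever $|S|\ge n-r$. As in [1], we assume throughout that $x^*\in\mathcal W$.

All our results follow from one inequality.

**Lemma 1.** *Let Assumptions 1 and 2 and $(r,\epsilon)$-redundancy hold. Let $c\in(0,\gamma)$, and let $h\ge0$ be small enough that*

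$$\mu^2h\le2(\gamma-c)\quad\text{and}\quad ch\le1.\tag{2}$$

*Then, for all $x\in\mathbb R^d$ and all $S$ with $|S|\ge n-r$,*

$$\|x-h\nabla Q_S(x)-x^*\|\le(1-ch)\|x-x^*\|+h\mu\epsilon.\tag{3}$$

Iterating (3) gives the main theorem.

**Theorem 1.** *Let Assumptions 1 and 2 and $(r,\epsilon)$-redundancy hold. If $\eta_t\to0$ and $\sum_t\eta_t=\infty$, then every execution of Algorithm 1 satisfies*

$$\limsup_{t\to\infty}\|x^t-x^*\|\le\frac{\mu}{\gamma}\,\epsilon.\tag{4}$$

*In particular, if $\alpha=1-\dfrac{r\mu}{n\gamma}>0$, then*

$$\limsup_{t\to\infty}\|x^t-x^*\|\le\mathsf D=\frac{2r\mu}{\alpha\gamma}\,\epsilon.\tag{5}$$

Intuitively, the right side of (3) is a weighted average of the current error and $\mu\epsilon/c$. Each iteration therefore removes a fraction of any excess over $\mu\epsilon/c$, whichever agents respond.

Since $\sum_t\eta_t^2<\infty$ implies $\eta_t\to0$, statement (5) contains [1, Theorem 1] in full. The conclusion there is written with "$\lim$". It must be read as an upper limit, which is what the original proof establishes, because the limit need not exist.

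**Example.** Take $n=2$, $r=1$, $\epsilon>0$, $\mathcal W=[-\epsilon,\epsilon]$, $\eta_t=1/(t+1)$, and

$$Q_1(x)=\tfrac12(x-\epsilon)^2,\qquad Q_2(x)=\tfrac12(x+\epsilon)^2.$$

All hypotheses of [1, Theorem 1] hold, with $\mu=\gamma=1$, $\alpha=1/2$ and $x^*=0$. For $t\ge1$, the estimate $x^t$ is the average of the minimum points $\pm\epsilon$ of the first $t$ responders. For $k=1,2,\dots$, let agent 1 respond $k!$ times and then agent 2 respond $k!$ times. The estimate is $0$ after each run of agent 2, while its values after the runs of agent 1 tend to $\epsilon$. So $\|x^t-x^*\|$ has no limit, and (4) holds with equality.

The proof of Theorem 1 also gives a convergence rate.

**Theorem 2.** *Let Assumptions 1 and 2 and $(r,\epsilon)$-redundancy hold. Suppose that $\eta_t\le\eta$ for all $t$, where $0<\eta<\frac{2\gamma}{(n-r)\mu^2}$, and put $c=\gamma-\frac12(n-r)\mu^2\eta$. Then Algorithm 1 satisfies, for all $t\ge0$,*

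$$\|x^t-x^*\|\le\|x^0-x^*\|\exp\Big(-c(n-r)\sum_{k=0}^{t-1}\eta_k\Big)+\frac{\mu\epsilon}{c}.$$

With a constant step-size, the estimates thus converge linearly to a ball around $x^*$. Every step-size allowed in [1, Theorem 2(a)] is allowed here, and the radius no longer depends on the size of $\mathcal W$.

### 3.1 The case of exact redundancy

When $\epsilon=0$, inequality (4) says that $x^t\to x^*$. This is [1, Theorem 3]. That result does not assume $\alpha>0$, and it has a separate proof in [1]. Here it is a special case.

### 3.2 Using stale gradients

The authors of [1] also let the server use gradients that are at most $\tau$ iterations old, for a fixed $\tau\ge0$. The update becomes

$$x^{t+1}=\Big[x^t-\eta_t\sum_{j\in T^t}\nabla Q_j\big(x^{k(j,t)}\big)\Big]_{\mathcal W},$$

where $T^t\subseteq[n]$, $|T^t|\ge n-r$ and $\max\{0,t-\tau\}\le k(j,t)\le t$.

**Theorem 3.** *If $\mathcal W$ is compact, then Theorem 1 also holds for the update with stale gradients.*

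This contains [1, Theorem 4], without its requirement that the step-sizes be non-increasing. Intuitively, the estimate barely moves in $\tau$ short steps, so the error caused by staleness vanishes.

## 4 Summary

We have reproved the main theorem of Liu, Gupta and Vaidya by viewing each iteration as a contraction that nearly fixes $x^*$. The argument needs no bound on individual gradients and no general convergence lemma. It removes the condition $\alpha>0$ and, when that condition holds and $r\ge1$, improves the error bound by the factor $2r/\alpha$.

**Discussion on limitations:** Although $r$ does not appear in (4), the smallest valid $\epsilon$ and the largest valid $\gamma$ depend on $r$. Our example shows that (4) is tight for $\mu=\gamma$, but we do not claim that its dependence on $\mu/\gamma$ is optimal. Like [1], we rely on strong convexity. We do not treat the separate Byzantine extension in [1, Section 4], where the update need not be a gradient step for any $Q_S$.

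## A Appendix: Proof of convergence

We use the standard property of projection onto a closed convex set: $\|[y]_{\mathcal W}-z\|\le\|y-z\|$ for all $y\in\mathbb R^d$ and $z\in\mathcal W$.

### A.1 Proof of Lemma 1

> **Lemma 1 (recalled).** If $c\in(0,\gamma)$, $h\ge0$ satisfies (2), and $|S|\ge n-r$, then $\|x-h\nabla Q_S(x)-x^*\|\le(1-ch)\|x-x^*\|+h\mu\epsilon$.

**First**, $\nabla Q_S$ is an average of $\mu$-Lipschitz maps, so it is $\mu$-Lipschitz. It vanishes at $x_S$, so redundancy gives

$$\|\nabla Q_S(x^*)\|\le\mu\|x^*-x_S\|\le\mu\epsilon.\tag{6}$$

**Second**, let $u=x-x^*$ and $v=\nabla Q_S(x)-\nabla Q_S(x^*)$. Then $\langle u,v\rangle\ge\gamma\|u\|^2$ and $\|v\|\le\mu\|u\|$. Expanding the square and using (2),

$$\|u-hv\|^2\le(1-2\gamma h+\mu^2h^2)\|u\|^2\le(1-2ch)\|u\|^2\le(1-ch)^2\|u\|^2.\tag{7}$$

Now $x-h\nabla Q_S(x)-x^*=(u-hv)-h\nabla Q_S(x^*)$ and $1-ch\ge0$. The lemma follows from (6), (7) and the triangle inequality. ∎

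### A.2 Proof of Theorem 1

> **Theorem 1 (recalled).** If $\eta_t\to0$ and $\sum_t\eta_t=\infty$, then $\limsup_t\|x^t-x^*\|$ is at most $\mu\epsilon/\gamma$. It is also at most $\mathsf D$ when $\alpha>0$.

Let $e_t=\|x^t-x^*\|$ and $h_t=(n-r)\eta_t$, so that (1) reads $x^{t+1}=[x^t-h_t\nabla Q_{S^t}(x^t)]_{\mathcal W}$. Fix $c\in(0,\gamma)$. Since $h_t\to0$, there is a $t_0$ such that $h_t$ satisfies (2) for all $t\ge t_0$. For these $t$, the projection property and Lemma 1 give $e_{t+1}\le(1-ch_t)e_t+h_t\mu\epsilon$. Equivalently,

$$e_{t+1}-\frac{\mu\epsilon}{c}\le(1-ch_t)\Big(e_t-\frac{\mu\epsilon}{c}\Big).$$

Since $0\le1-ch_t\le\exp(-ch_t)$, iterating gives

$$e_t-\frac{\mu\epsilon}{c}\le e_{t_0}\exp\Big(-c\sum_{k=t_0}^{t-1}h_k\Big)\qquad\text{for all }t\ge t_0.\tag{8}$$

The right side tends to $0$ because $\sum_kh_k=\infty$. Hence $\limsup_te_t\le\mu\epsilon/c$, and letting $c\uparrow\gamma$ proves (4).

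**Finally**, we deduce (5). If $r\ge1$, then $0<\alpha\le1$ gives $\mu\epsilon/\gamma\le\mathsf D$. If $r=0$, the only set in Definition 1 is $[n]$. The costs then have $(0,0)$-redundancy, and (4) with $\epsilon=0$ gives $e_t\to0=\mathsf D$. ∎

## B Appendix: Proof of Theorem 2

The choice of $c$ gives $c\in(0,\gamma)$ and $\mu^2h_t\le2(\gamma-c)$ for all $t$. Assumptions 1 and 2 and the Cauchy–Schwarz inequality give $\gamma\le\mu$, so

$$ch_t\le\frac{2c(\gamma-c)}{\mu^2}\le\frac{\gamma^2}{2\mu^2}<1.$$

Thus every $h_t$ satisfies (2), and the claim is (8) with $t_0=0$. ∎

## C Appendix: Proof of Theorem 3

Put $h_t=|T^t|\eta_t$, so that again $h_t\to0$ and $\sum_th_t=\infty$. The update is

$$x^{t+1}=\big[x^t-h_t\nabla Q_{T^t}(x^t)-h_tw^t\big]_{\mathcal W},\qquad w^t=\frac1{|T^t|}\sum_{j\in T^t}\Big(\nabla Q_j\big(x^{k(j,t)}\big)-\nabla Q_j(x^t)\Big).$$

**First**, we show that $w^t\to0$. Let $G$ bound all the norms $\|\nabla Q_j\|$ on the compact set $\mathcal W\cup\{x^0\}$. For $k\ge1$ we have $x^k\in\mathcal W$, so the projection property gives $\|x^{k+1}-x^k\|\le nG\eta_k$. By Assumption 1, for $t>\tau$,

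$$\|w^t\|\le\mu nG\sum_{k=t-\tau}^{t-1}\eta_k\longrightarrow0.$$

**Second**, fix $c\in(0,\gamma)$ and $\delta>0$. For all large $t$, the step $h_t$ satisfies (2) and $\|w^t\|\le\delta$. The projection property and Lemma 1 then give

$$e_{t+1}\le(1-ch_t)e_t+h_t(\mu\epsilon+\delta).$$

This is the recursion of Appendix A.2 with $\mu\epsilon+\delta$ in place of $\mu\epsilon$, so $\limsup_te_t\le(\mu\epsilon+\delta)/c$. Letting $\delta\downarrow0$ and $c\uparrow\gamma$ proves (4), and (5) follows as before. ∎
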